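\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bE{\mathbb E}
\def\R{\mathbb R}
\def\rank{{\rm rank}}
\newcommand{\nn}[1]{\Vert #1\Vert}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Matrix completion by SVD-Impute:\\ sharp bounds and global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SVD-Impute completes a matrix by repeating two steps: it fills the missing entries with the current guess, and it replaces the guess by the best rank $k$ approximation of the filled matrix. We analyse this non-convex iteration as it stands, started from zero, under uniform sampling. When $k$ is selected by a penalized residual criterion and the output is truncated once, it attains the exact minimax rate over all bounded matrices of a given rank. There is no logarithmic factor, no incoherence assumption, no condition on the singular values and no need for early stopping. For any fixed $k$ at least equal to the rank, the rate for rank $k$ is attained up to one logarithm. For incoherent matrices observed without noise, the iterates converge linearly to the true matrix. The proofs start from an exact identity: after rescaling, SVD-Impute is a continuation method that deforms the criterion of one-step thresholding into least squares.
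\end{abstract}

\section{Introduction}
Consider a large matrix, close to one of low rank, of which we see a few noisy entries. A natural way to complete it is to put zeros in the missing positions, compute a truncated singular value decomposition (SVD), copy the fitted values into the missing positions, and repeat. This procedure is called SVD-Impute in genomics \cite{Troy}, iterative PCA in data analysis \cite{Kiers,JH}, and the EM algorithm in econometrics and machine learning \cite{SW,SJ}. It is the fixed rank form of \texttt{hardImpute} and the ancestor of \texttt{softImpute} \cite{MHT}.

Good risk bounds are known for its relatives. One-step methods threshold the singular values of the zero-filled matrix divided by the sampling probability \cite{KLT,Klopp11,Chatterjee}. Klopp \cite{Klopp} treated an iterative method, namely \texttt{softImpute} with a truncation of the entries added at every step, and showed that it attains the exact minimax rate. That proof uses the convexity of the nuclear norm and the boundedness of the iterates.

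SVD-Impute has neither property. It is a descent method for rank constrained least squares with missing entries, a problem which is NP-hard in general and whose infimum need not be attained \cite{GG}. Its starting point is also far from the target: if a fraction $p$ of the entries is observed, the first iterate estimates $p$ times the unknown matrix. We prove that the algorithm is nevertheless minimax optimal.

\subsection{Contributions and Related Work}
Let $M_0\in\R^{m_1\times m_2}$ have bounded entries and rank $r$, and let each entry be observed with probability $p$. Put $m=\min(m_1,m_2)$ and $d=m_1+m_2$. Our main result, Theorem \ref{main}, is an oracle inequality for SVD-Impute with a data-driven rank. For $pd\geq\log^3d$ it gives
\begin{equation}\label{rate}
\bE\,\frac{\nn{\hat M-M_0}_2^2}{m_1m_2}\lesssim\frac{r}{pm}.
\end{equation}
Here $\hat M$ is any iterate after the first $p^{-1}\log d$, with its entries truncated to the range of $M_0$. The iteration itself involves no truncation, penalty, trimming or sample splitting. The rate \eqref{rate} matches the lower bound of \cite{Klopp}. Theorem \ref{fixed} shows that any fixed rank $k\geq r$ gives the rate $k\log d/(pm)$.

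Theorem \ref{exact} shows what is gained by iterating. When the singular values of $M_0$ are large enough, the error decreases geometrically to a level proportional to the noise. In particular, a $\mu$-incoherent matrix with condition number $\kappa$ is recovered exactly from noiseless entries if
\begin{equation}\label{size}
pm\gtrsim\kappa^2\mu r\,(r+\log^2d).
\end{equation}

To our knowledge these are the first global error bounds for SVD-Impute started from the zero-filled matrix. Monotonicity of its residuals is classical \cite{Kiers,SJ}, and its local rate of convergence is computed in \cite{Vu}. Jin, Miao and Su \cite{JMS} study it in factor models with finitely many strong factors and fixed $p$, starting from a rescaled estimator which is already consistent. The closest global results concern singular value projection \cite{JMD}, where the residual is multiplied by a step of order $1/p$. Jain and Netrapalli \cite{JN} analyse a stagewise version with fresh samples. Ding and Chen \cite{DC} prove exact recovery for the plain version when $pm\gtrsim\kappa^6\mu^4r^6\log d$. Exact recovery from a number of entries nearly linear in $r$ is known for nuclear norm minimization \cite{Gross} and for other non-convex procedures \cite{CLY}, so \eqref{size} is not the best sample size among all algorithms.

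The proof of \eqref{rate} has three parts. The continuation identity (Lemma \ref{homotopy}) shows that the rescaled iterates fit the observations at least as well as the one-step estimator. Lemma \ref{insample} shows that, for a suitable rank, the one-step estimator fits them almost as well as $M_0$. Lemma \ref{uniform} shows that every low rank matrix with such a fit predicts well after truncation, however large its entries are.

We borrow several devices. Warren's bound on sign patterns was applied to low rank matrices in \cite{SAJ}, and we combine it with Dudley's random selection argument \cite{Dudley}. Our bound on singular vectors uses a Neumann series as in \cite{EBW} and a leave-one-out argument as in \cite{AFWZ,DC}. The local analysis in Theorem \ref{exact} uses the isometry on the tangent space of \cite{CR} and a random graph estimate in the manner of \cite{KMO}.

\subsection{Organisation of the paper}
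Section \ref{prelim} describes the model and the notation. Section \ref{algo} presents the algorithm and the risk bounds, and Section \ref{recovery} treats convergence to the true matrix. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Model and sampling scheme}
The unknown matrix is $M_0=(m_{ij})\in\R^{m_1\times m_2}$. We observe the set $\Omega=\{(i,j):\eta_{ij}=1\}$ and the matrix $Y$ with entries
$$Y_{ij}=\eta_{ij}(m_{ij}+\xi_{ij}).$$
The following assumptions are in force throughout.

\begin{Assumption}
The variables $\eta_{ij}$ are independent Bernoulli variables with parameter $p\in(0,1]$.
\end{Assumption}

\begin{Assumption}
We have $\nn{M_0}_\infty\leq a$. The variables $\xi_{ij}$ are centered, independent of each other and of $\Omega$, and $\bE\exp(\xi_{ij}^2/\sigma^2)\leq2$.
\end{Assumption}
This covers bounded and Gaussian noise, with variances that may differ between entries. The value $\sigma=0$ means that there is no noise.

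\subsection{Notation}
\begin{itemize}
\item We put $m=m_1\wedge m_2$, $d=m_1+m_2$ and $b=a\vee\sigma$, and suppose that $d\geq8$. The letters $C,c$ denote positive absolute constants which may change from line to line.
\item $\nn A_2$, $\nn A$, $\nn A_*$ and $\nn A_\infty$ are the Frobenius, operator, nuclear and entrywise maximum norms. $\nn A_{2,\infty}$ is the largest Euclidean norm of a row, and $\nn A_{rc}=\nn A_{2,\infty}\vee\nn{A^T}_{2,\infty}$.
\item $A_\Omega$ agrees with $A$ on $\Omega$ and vanishes on the complement $\bar\Omega$.
\item $s_1(A)\geq s_2(A)\geq\dots$ are the singular values of $A$. The matrix $H_k(A)$ is its SVD truncated to $k$ terms, with ties broken in any measurable way.
\item $[A]_a$ is obtained by projecting each entry of $A$ onto $[-a,a]$.
\item $\tilde A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ is the symmetric dilation of $A$.
\item We put $\Sigma=(\eta_{ij}\xi_{ij})$ and $E=Y-pM_0$. The excess residual of $A$ is
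\begin{equation*}
\begin{split}
\ell(A)&=\nn{Y-A_\Omega}_2^2-\nn{Y-(M_0)_\Omega}_2^2\\
&=\nn{(A-M_0)_\Omega}_2^2-2\langle\Sigma,A-M_0\rangle .
\end{split}
\end{equation*}
\end{itemize}

\section{The SVD-Impute Algorithm}\label{algo}
\subsection{Algorithm}
\noindent\hrulefill

\noindent Algorithm 1 (SVD-Impute)

\noindent\hrulefill

\noindent Input: $Y$, $\Omega$ and a rank $k$.
\begin{enumerate}
\item Set $M^0=0$.
\item For $t=0,1,2,\dots$ compute $M^{t+1}=H_k\big(Y+(M^t)_{\bar\Omega}\big)$.
\end{enumerate}
\noindent\hrulefill
\medskip

We write $M^t_k$ when the rank needs to be shown. By the Eckart--Young theorem,
\begin{equation}\label{mm}
M^{t+1}\in\underset{\rank(A)\leq k}{\rm argmin}\ \big\{\ell(A)+\nn{(A-M^t)_{\bar\Omega}}_2^2\big\}.
\end{equation}
Thus $\ell(M^t)$ is non-increasing. This says little by itself, because $\ell(M^1)$ is close to $\ell(0)$ when $p$ is small. A more useful monotone quantity appears after rescaling. For $t\geq1$ put
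$$\alpha_t=1-(1-p)^t,\qquad W^t=M^t/\alpha_t .$$
Define
$$F_0(W)=p\nn{W-Y/p}_2^2-p\nn{W^1-Y/p}_2^2,\qquad F_1(W)=\nn{Y-W_\Omega}_2^2,$$
and $F_\alpha=(1-\alpha)F_0+\alpha F_1$. The matrix $W^1=H_k(Y)/p$ is the one-step estimator. It is a global minimizer of $F_0$ over matrices of rank at most $k$, so $F_0\geq0$ on that set.

\begin{lemma}\label{homotopy}
The following statements hold for all data and all $t\geq1$.
\begin{itemize}
\item[(i)] $W^{t+1}$ minimizes $F_{\alpha_t}(W)+\alpha_t\nn{(W-W^t)_{\bar\Omega}}_2^2$ over $\rank(W)\leq k$.
\item[(ii)] The sequence $F_1(W^t)+\frac{1-\alpha_t}{\alpha_t}F_0(W^t)$ is non-increasing. In particular, $\ell(W^t)\leq\ell(W^1)$.
\item[(iii)] $\nn{M^t}_{rc}^2\leq t\,\nn Y_{rc}^2$.
\end{itemize}
\end{lemma}
So the algorithm begins at a global minimum of $F_0$ and makes one descent step for each of the criteria $F_{\alpha_t}$, which tend to least squares. The parameter $p$ is needed to describe this path but not to compute it.

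\subsection{Upper bound on the estimation error}
For each $0\leq k\leq m$, run Algorithm 1 for $t_k\geq p^{-1}\log d$ iterations. The numbers $t_k$ may be arbitrarily large and may depend on the data. We select the rank by a criterion of Mallows type, as in \cite{BSW,Klopp11}:
\begin{equation}\label{select}
\hat k\in\underset{0\leq k\leq m}{\rm argmin}\ \Big\{\nn{Y-(M_k^{t_k})_\Omega}_2^2+\gamma b^2kd\Big\},\qquad\hat M=\big[M_{\hat k}^{t_{\hat k}}\big]_a .
\end{equation}

\begin{Theorem}\label{main}
There is an absolute constant $\gamma_0$ with the following property. If $pd\geq\log^3d$ and $\gamma\geq\gamma_0$, then, for every $M_0$ with $\nn{M_0}_\infty\leq a$,
$$\bE\,\frac{\nn{\hat M-M_0}_2^2}{m_1m_2}\leq C\gamma\min_{1\leq k\leq m}\left\{\frac{\nn{M_0-H_k(M_0)}_2^2}{m_1m_2}+\frac{(a\vee\sigma)^2\,k}{pm}\right\}.$$
In particular, the risk is at most $C\gamma(a\vee\sigma)^2r/(pm)$ if $\rank(M_0)\leq r$, $r\geq1$.
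\end{Theorem}

\begin{remark}{\rm
For Gaussian noise with variance of order $\sigma^2$ and $p\geq r/m$, every estimator has risk at least $c(a\wedge\sigma)^2r/(pm)$ for some $M_0$ with $\rank(M_0)\leq r$ and $\nn{M_0}_\infty\leq a$ \cite[Section 4]{Klopp}. Hence, for fixed $a$ and $\sigma$, the estimator \eqref{select} attains the exact minimax rate without knowledge of $r$.}
\end{remark}

The rank is often fixed in advance, and it may then be too large. This costs at most one logarithm over the rate for the chosen rank.

\begin{Theorem}\label{fixed}
Let $pd\geq\log^3d$ and $k\geq\rank(M_0)\vee1$. With probability at least $1-1/d$, for all $t\geq p^{-1}\log d$,
$$\frac{\nn{[M^t_k]_a-M_0}_2^2}{m_1m_2}\leq C\,\frac{(a\vee\sigma)^2\,k}{pm}\,\Big(\log d\wedge\frac1p\Big).$$
\end{Theorem}

We now state the probabilistic ingredients. The first holds for all low rank matrices, with no bound on their entries. Put $\Gamma_k=b^2(k+1)d$.

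\begin{lemma}\label{uniform}
With probability at least $1-4e^{-d}$, for all $k\geq0$ and all $A$ of rank at most $k$,
\begin{gather}
\tfrac12\nn{(A-M_0)_\Omega}_2^2-C\Gamma_k\leq\ell(A)\leq2\nn{(A-M_0)_\Omega}_2^2+C\Gamma_k,\label{u1}\\
p\nn{[A]_a-M_0}_2^2\leq4\nn{(A-M_0)_\Omega}_2^2+C\Gamma_k.\label{u2}
\end{gather}
\end{lemma}

The second concerns the error of the one-step estimator on the entries from which it was computed. Bounding this by its full Frobenius error would lose a factor $1/p$. Put
$$R_*=\min_{1\leq k\leq m}\big\{p\nn{M_0-H_k(M_0)}_2^2+b^2kd\big\}.$$

\begin{lemma}\label{insample}
If $pd\geq\log^3d$, then
$$\bE\min_{0\leq k\leq m}\Big\{\nn{(H_k(Y)/p-M_0)_\Omega}_2^2+\Gamma_k\Big\}\leq CR_* .$$
\end{lemma}

The third shows that singular vectors of $Y$ above the noise level are delocalized, whatever $M_0$ is. Given a number $\rho\geq\nn{M_0}_{rc}+\sigma\sqrt d$, define
\begin{equation}\label{lambda}
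\beta=a+\sigma\sqrt{\log d},\qquad\lambda=C_0\big(\sqrt p\,\rho+\beta\log d\big),
\end{equation}
where $C_0\geq1$ is a sufficiently large absolute constant. Let the columns of $\Phi$ be orthonormal eigenvectors of $\tilde Y$ for all its eigenvalues of modulus at least $4\lambda$.

\begin{lemma}\label{stochastic}
With probability at least $1-d^{-10}$,
\begin{gather}
\nn E\vee\nn\Sigma\vee\nn Y_{rc}\leq\lambda,\qquad\nn\Sigma^2\leq C\sigma^2(pd+\log^3d),\label{s1}\\
\nn\Phi_{2,\infty}\leq9\sqrt p,\qquad\nn{\tilde E\Phi}_{2,\infty}\leq18\lambda\sqrt p .\label{s2}
\end{gather}
\end{lemma}
In the proofs of Theorem \ref{fixed} and Lemma \ref{insample} we take $\rho=2b\sqrt d$. Since $pd\geq\log^3d$ there, this gives $b^2pd\leq\lambda^2\leq Cb^2pd$.

\section{Convergence to the true matrix}\label{recovery}
The bounds above do not vanish with the noise. If the nonzero singular values of $pM_0$ are well above $\lambda$, the iteration removes the term in $a^2$, and no final truncation is needed. In this section $\lambda$ is defined by \eqref{lambda} with $\rho=\nn{M_0}_{rc}+\sigma\sqrt d$.

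\begin{Theorem}\label{exact}
There is an absolute constant $K$ with the following property. Let $k=r=\rank(M_0)\geq1$, let $\tau\geq K\log d$, and suppose that
\begin{equation}\label{gap}
p^2s_r(M_0)^2\geq K\lambda^2\,(r+\tau\log d).
\end{equation}
Then, with probability at least $1-1/d$, for all $1\leq t\leq\tau/p$,
\begin{equation}\label{linear}
\nn{M^t-M_0}_2^2\leq Ce^{-pt/20}\nn{M_0}_2^2+C\sigma^2r\,\frac{pd+\log^3d}{p^2}.
\end{equation}
If $\sigma=0$, then \eqref{linear} holds on the same event for all $t\geq1$.
\end{Theorem}

For $pd\geq\log^3d$, the last term of \eqref{linear} divided by $m_1m_2$ is of order $\sigma^2r/(pm)$.

Recall that $M_0$, with compact SVD $U\Lambda V^T$, is $\mu$-incoherent if $\nn U_{2,\infty}^2\leq\mu r/m_1$ and $\nn V_{2,\infty}^2\leq\mu r/m_2$. In that case $\nn{M_0}_{rc}^2\leq\mu rs_1(M_0)^2/m$, and we may take $a=\mu rs_1(M_0)/m$. For $\sigma=0$ and $pm\geq\mu r\log^2d$ we get $\lambda^2\leq Cp\mu rs_1(M_0)^2/m$. Choosing $\tau=K\log d$ gives the following result.

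\begin{Corollary}
Let $M_0$ be $\mu$-incoherent with rank $r$ and $\kappa=s_1(M_0)/s_r(M_0)$. If $\sigma=0$, $k=r$ and $pm\geq C\kappa^2\mu r(r+\log^2d)$, then, with probability at least $1-1/d$,
$$\nn{M^t-M_0}_2^2\leq Ce^{-pt/20}\nn{M_0}_2^2\qquad\text{for all }t\geq1 .$$
\end{Corollary}

\begin{remark}{\rm
Unlike the bounds of \cite{Klopp}, ours require uniform sampling. With unequal probabilities the one-step estimator is biased, and rank constrained least squares can have bad local minima \cite{CG}. We do not know whether the logarithm in Theorem \ref{fixed}, the term $r$ in \eqref{gap}, or the restriction $t\leq\tau/p$ for noisy data can be removed.}
\end{remark}

\appendix
\section{Proof of Theorem \ref{main}}
Work on the event of Lemma \ref{uniform}. By \eqref{u1} and \eqref{u2}, every $A$ of rank at most $k$ satisfies
\begin{equation}\label{a1}
p\nn{[A]_a-M_0}_2^2\leq8\ell(A)+C\Gamma_k .
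\end{equation}
We have $M^t-M_0=\alpha_t(W^t-M_0)-(1-p)^tM_0$. For $t\geq p^{-1}\log d$ the last term has Frobenius norm at most $a$. Using \eqref{u1} twice, we get for such $t$
\begin{equation}\label{a2}
\ell(M^t)\leq4\nn{(W^t-M_0)_\Omega}_2^2+C\Gamma_k\leq8\ell(W^t)+C\Gamma_k .
\end{equation}
Lemma \ref{homotopy}(ii) and \eqref{u1} then give, for every $k$,
$$\ell(M_k^{t_k})\leq16\nn{(H_k(Y)/p-M_0)_\Omega}_2^2+C\Gamma_k .$$
If $\gamma_0$ is large enough, \eqref{a1} and the definition of $\hat k$ imply
\begin{align*}
p\nn{\hat M-M_0}_2^2&\leq8\min_k\big\{\ell(M_k^{t_k})+\gamma\Gamma_k\big\}\\
&\leq C\gamma\min_k\big\{\nn{(H_k(Y)/p-M_0)_\Omega}_2^2+\Gamma_k\big\}.
\end{align*}
By Lemma \ref{insample}, the right side has expectation at most $C\gamma R_*$. Since $\nn{\hat M-M_0}_\infty\leq2a$, the complementary event contributes at most $Ca^2d^2e^{-d}\leq CR_*$. Divide by $pm_1m_2$ and use $d/(m_1m_2)\leq2/m$.\qed

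\section{Proof of Theorem \ref{fixed}}
We use the matrix Chernoff inequality in the following form.

\begin{proposition}[\cite{Tropp}]\label{chernoff}
Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, with $\bE S=pI$. For $x\geq1$, with probability at least $1-2Ne^{-x}$ we have $\nn{S-pI}\leq p/2+CLx$.
\end{proposition}

1. Write $\Gamma=\Gamma_k$. Let $M'$ be one of the matrices $H_j(M_0)$, and let $U'$ contain its left singular vectors for nonzero singular values. With probability at least $1-d^{-10}$, for all such $M'$ and all $A$ with columns in the range of $U'$,
\begin{equation}\label{b1}
\begin{split}
\nn{A_\Omega}_2^2&\leq C\big(p+\nn{U'}_{2,\infty}^2\log d\big)\nn A_2^2,\\
\nn{(M_0-M')_\Omega}_2^2&\leq2p\nn{M_0-M'}_2^2+Ca^2d\log d .
\end{split}
\end{equation}
The first bound is Proposition \ref{chernoff}, applied to each column. The second is Bernstein's inequality, since $\nn{M_0-M'}_\infty\leq\nn{M_0}_{2,\infty}\leq a\sqrt d$. We work on this event and on those of Lemmas \ref{uniform} and \ref{stochastic}.

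Adding a constant to $F_1$ does not affect Lemma \ref{homotopy}. In this proof we take $F_1=\ell+C\Gamma$, with $C$ as in \eqref{u1}. For $\rank(W)\leq k$ we then have
\begin{equation}\label{b2}
0\leq F_1(W)\leq2\nn{(W-M_0)_\Omega}_2^2+C\Gamma,\qquad p\nn{W-M_0}_2^2\leq2F_0(W)+C\Gamma .
\end{equation}
The last inequality follows from $\nn E\leq\lambda$ and
\begin{equation}\label{b3}
F_0(W)\geq F_0(W)-F_0(M_0)=p\nn{W-M_0}_2^2-2\langle E,W-M_0\rangle .
\end{equation}
Since $F_0(W^1)=0$, we obtain $F_1(W^t)\leq F_1(W^1)\leq C\Gamma/p$. By \eqref{a1} and \eqref{a2}, this proves the bound with the factor $1/p$. It remains to prove that $F_1(W^t)\leq C\Gamma\log d$ for $t>1/p$, and we may assume that $p\leq1/2$.

2. Put
$$\kappa_t=\frac{\alpha_{t+1}}{\alpha_t}-1=\frac{p(1-\alpha_t)}{\alpha_t},\qquad v_t=F_{\alpha_t}(W^t)+\kappa_tF_0(W^t).$$
The sequence $\kappa_t$ decreases, $\kappa_t\leq1/t$ and $\kappa_t\alpha_t\leq p$. Also $v_1=pF_1(W^1)\leq C\Gamma$.

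Let $Q$ be the projector onto the row space of $W^t$, and let $B$ be any matrix with $B=BQ$. Then $W=(W^t+\kappa_tB)/(1+\kappa_t)$ has rank at most $k$. The quadratic part of $F_{\alpha_t}$ is at least $\kappa_t\alpha_t\nn\cdot_2^2$, so
$$F_{\alpha_t}(W)+\alpha_t\nn{W-W^t}_2^2\leq\frac{F_{\alpha_t}(W^t)+\kappa_tF_{\alpha_t}(B)}{1+\kappa_t}.$$
By Lemma \ref{homotopy}(i), the left side is at least $F_{\alpha_t}(W^{t+1})$. Moreover, $(1+\kappa_t)F_{\alpha_t}=F_{\alpha_{t+1}}+\kappa_tF_0$. Therefore
\begin{equation}\label{b4}
\begin{split}
v_{t+1}&\leq v_t+\kappa_t\big(F_{\alpha_t}(B)-F_0(W^t)\big)\\
&\leq v_t+pF_1(B)+\frac1t\big(F_0(B)-F_0(W^t)\big)_+ .
\end{split}
\end{equation}

3. Let $t\leq1/p$ and $L_t=\sqrt{pt}\,\log d$. Let $M'$ retain the singular values of $M_0$ whose squares are at least $L_tb^2d/p$. Then
$$p\nn{M_0-M'}_2^2\leq L_t\Gamma,\qquad\nn{U'}_{2,\infty}^2\leq\frac{\nn{M_0}_{2,\infty}^2}{L_tb^2d/p}\leq\frac p{L_t}.$$
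Choose $B=M'Q$. Since $B(I-Q)=W^t(I-Q)=0$,
$$F_0(B)-F_0(W^t)\leq p\nn{(M'-Y/p)Q}_2^2\leq2L_t\Gamma+2k\lambda^2/p\leq C(1+L_t)\Gamma .$$
Next, $M_0-B=(M_0-M')+M'(I-Q)$. The second term has its columns in the range of $U'$, and
$$\nn{M'(I-Q)}_2\leq\nn{M_0(I-Q)}_2\leq\nn{W^t-M_0}_2 .$$
Since $1-\alpha_t\geq1/4$, \eqref{b2} gives $p\nn{W^t-M_0}_2^2\leq C(v_t+\Gamma)$. Thus \eqref{b1} yields
$$F_1(B)\leq C\Gamma\log d+C(pt)^{-1/2}(v_t+\Gamma).$$
Inserting these bounds into \eqref{b4}, we find
$$v_{t+1}\leq\big(1+C\sqrt{p/t}\big)v_t+C\Gamma\big(\sqrt{p/t}\,\log d+1/t\big).$$
We have $\sum_{t\leq1/p}\sqrt{p/t}\leq2$ and $p\geq1/d$. Hence $v_T\leq C\Gamma\log d$ for $T=\lfloor1/p\rfloor+1$. As $\alpha_T\geq1/2$, Lemma \ref{homotopy}(ii) gives $F_1(W^t)\leq2v_T$ for all $t\geq T$.\qed

\section{Proof of Theorem \ref{exact}}
Write $M_0=U\Lambda V^T$ for the compact SVD, $s=s_r(M_0)$ and $\delta_0=\sqrt r\lambda/p$. We first fix a small absolute constant $\epsilon$ and then take $K$ large. No constant $C$ below depends on $\epsilon$ or $K$. Put $R=\epsilon s\sqrt{p/\log d}$. Condition \eqref{gap} and the bound $\rho\leq\lambda/\sqrt p$ give
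\begin{equation}\label{c1}
\delta_0\leq\frac s{\sqrt K},\qquad R^2\geq\epsilon^2K\,\frac{\tau\lambda^2}p,\qquad\nn U_{2,\infty}^2\vee\nn V_{2,\infty}^2\leq\frac{\rho^2}{s^2}\leq\frac p{K\log d}.
\end{equation}

1. Let $\mathbf P(A)=A-(I-UU^T)A(I-VV^T)$. By \eqref{c1}, $\nn{\mathbf P(e_ie_j^T)}_2^2\leq2p/(K\log d)$. Proposition \ref{chernoff} shows that, with probability at least $1-d^{-10}$,
\begin{equation}\label{c2}
\tfrac p2\nn A_2^2\leq\nn{A_\Omega}_2^2\leq2p\nn A_2^2\qquad\text{whenever }\mathbf P(A)=A .
\end{equation}
With the same probability, by the binomial Chernoff bound and a union bound, $|\Omega\cap(I\times J)|\leq C(pq^2+q\log d)$ for all integers $q\geq1$ and all $|I|,|J|\leq q$. We work on these two events and on that of Lemma \ref{stochastic}.

If $x,y$ are nonnegative vectors with sums at most $u$ and entries at most $w$, it follows that
\begin{equation}\label{c3}
\sum_{(i,j)\in\Omega}x_iy_j\leq C(pu^2+uw\log d).
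\end{equation}
Indeed, we may assume that $0<w\leq u$. Then $x/w$ and $y/w$ are convex combinations of indicators of sets with at most $\lceil u/w\rceil$ elements.

2. Call a matrix $X$ \emph{regular} if $\rank(X)\leq r$ and $\Delta=X-M_0$ satisfies $\nn\Delta_2\leq\epsilon s$ and $\nn\Delta_{rc}\leq R$. For such $X$ put
$$G_1=(I-UU^T)\Delta V,\qquad G_2=(I-VV^T)\Delta^TU,\qquad S_z=(\Lambda+zU^T\Delta V)^{-1}.$$
For $0\leq z\leq1$ we have $\nn{S_z}\leq2/s$ and $\nn{\Lambda S_z}\leq2$. The matrix
$$X_z=M_0+z\mathbf P(\Delta)+z^2G_1S_zG_2^T$$
has rank $r$, because the Schur complement of its block $U^TX_zV$ vanishes. The corresponding Schur complement of $X$ also vanishes, so $X_1=X$.

By \eqref{c1}, the rows of $G_1$ and $G_2$ have norm at most $2R$. Apply \eqref{c3} to their squared norms. For any $N=G_1SG_2^T$ with $\nn S\leq4/s$, we get
\begin{equation}\label{c4}
\nn{N_\Omega}_2^2\leq C\epsilon^2p\nn\Delta_2^2,\qquad\nn N_2\leq\nn N_*\leq4\nn\Delta_2^2/s .
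\end{equation}
Together with \eqref{c2}, this gives $\frac p4\nn\Delta_2^2\leq\nn{\Delta_\Omega}_2^2\leq4p\nn\Delta_2^2$. Since $|\langle\Sigma,\Delta\rangle|\leq\sqrt{2r}\nn\Sigma\nn\Delta_2$, every regular $X$ satisfies
\begin{equation}\label{c5}
\frac p8\nn\Delta_2^2-\frac{16r\nn\Sigma^2}p\leq\ell(X)\leq Cp\big(\nn\Delta_2^2+\delta_0^2\big).
\end{equation}

3. We claim that
\begin{equation}\label{c6}
\ell(M^{t+1})\leq(1-p/20)\,\ell(M^t)\qquad\text{if $M^t$ is regular.}
\end{equation}
Take $X=M^t$ and $h=p/20$. The identity $(1-h)S_{1-h}-S_1=-hS_{1-h}\Lambda S_1$ gives
$$X_{1-h}=(1-h)X+h(M_0+N),\qquad N=-(1-h)G_1S_{1-h}\Lambda S_1G_2^T,$$
and $N$ satisfies \eqref{c4}. Using $X_{1-h}$ as a competitor in \eqref{mm}, we obtain
\begin{align*}
\ell(M^{t+1})\leq{}&(1-h)\ell(X)+h\,\ell(M_0+N)\\
&-h(1-h)\nn{(\Delta-N)_\Omega}_2^2+h^2\nn{\Delta-N}_2^2 .
\end{align*}
Since $\nn\Sigma\leq\lambda\leq\epsilon ps$, \eqref{c4} gives $\ell(M_0+N)\leq C\epsilon p\nn\Delta_2^2$. It also gives $\nn{(\Delta-N)_\Omega}_2^2\geq p\nn\Delta_2^2/5$ and $\nn{\Delta-N}_2^2\leq2\nn\Delta_2^2$. For small $\epsilon$ the last three terms therefore have a nonpositive sum, which proves \eqref{c6}.

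4. Put $\Delta_t=W^t-M_0$. We show that, for an absolute constant $C_1$,
\begin{equation}\label{c7}
\nn{\Delta_t}_2\leq C_1\delta_0\qquad\text{for }1\leq t\leq\tau/p .
\end{equation}
We use the elementary inequality
\begin{equation}\label{c8}
\nn{H_r(Z)-M_0}_2^2\leq2\langle Z-M_0,H_r(Z)-M_0\rangle .
\end{equation}
With $Z=Y/p$ it gives $\nn{\Delta_1}_2\leq3\delta_0$. Exactly $r$ singular values of $Y$ are at least $4\lambda$, so $p\tilde W^1=\tilde Y\Phi\Phi^T$. By \eqref{s2}, $\nn{W^1}_{rc}\leq19\lambda/\sqrt p$. Thus $W^1$ is regular. Now \eqref{c5} and Lemma \ref{homotopy}(ii) give, for all $t\geq1$,
\begin{equation}\label{c9}
\ell(W^t)+\frac{1-\alpha_t}{\alpha_t}F_0(W^t)\leq Cp\delta_0^2 .
\end{equation}
If $\alpha_t\leq1/2$, then by \eqref{b3} the left side is at least $p\nn{\Delta_t}_2^2-4\sqrt{2r}\lambda\nn{\Delta_t}_2$. This proves \eqref{c7} for these $t$.

For the remaining $t$ we use induction. Suppose that $\alpha_{t+1}>1/2$ and $t+1\leq\tau/p$. We have $W^{t+1}=H_r(Z)$, where
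$$\alpha_{t+1}(Z-M_0)=\alpha_t(\Delta_t)_{\bar\Omega}+\alpha_t\Sigma+(1-\alpha_t)E .$$
By \eqref{c8}, $\nn{\Delta_{t+1}}_2\leq2\nn{\Delta_t}_2+6\delta_0\leq(2C_1+6)\delta_0$. By Lemma \ref{homotopy}(iii), $\nn{\Delta_{t+1}}_{rc}\leq3\lambda\sqrt{\tau/p}$. Hence $W^{t+1}$ is regular if $K$ is large. Then \eqref{c5} and \eqref{c9} give $\nn{\Delta_{t+1}}_2\leq C\delta_0$, with $C$ independent of $C_1$. This closes the induction.

5. By \eqref{c7}, $\nn{M^t-M_0}_2\leq e^{-pt}\nn{M_0}_2+C_1\delta_0$ for $1\leq t\leq\tau/p$. Let $t_0$ be the first integer with $e^{-pt_0}\nn{M_0}_2\leq\delta_0$. Then \eqref{linear} holds for $t<t_0$. Since $\delta_0<\nn{M_0}_2\leq\sqrt d\,\delta_0$, we have $1\leq t_0\leq p^{-1}\log d$ and $\delta_0\leq e^{1-pt_0}\nn{M_0}_2$.

For $t_0\leq t\leq\tau/p$ the matrix $M^t$ is regular, by the same bound and Lemma \ref{homotopy}(iii). From \eqref{c5} and \eqref{c6},
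$$\ell(M^t)\leq Cp\delta_0^2e^{-p(t-t_0)/20}\leq Cpe^{-pt/20}\nn{M_0}_2^2 .$$
The lower bound in \eqref{c5}, together with \eqref{s1}, gives \eqref{linear}.

Finally let $\sigma=0$. We have $\nn{M_0}_2^2\leq dR^2$ and $\tau\geq K\log d$, so the right side of \eqref{linear} is at most $R^2/4$ for $t\geq\lfloor\tau/p\rfloor$. If \eqref{linear} holds at such a time, \eqref{c8} gives $\nn{M^{t+1}-M_0}_2\leq2\nn{M^t-M_0}_2\leq R$. Then $M^{t+1}$ is regular, and the argument continues for all $t$ by induction.\qed

\section{Proof of Lemma \ref{homotopy}}
Up to an additive constant,
$$F_\alpha(W)=\alpha\nn{W_\Omega}_2^2+(1-\alpha)p\nn W_2^2-2\langle Y,W\rangle .$$
We have $\alpha_t+(1-\alpha_t)p=\alpha_{t+1}$ and $\alpha_tW^t=M^t$. Up to a constant, the function in (i) therefore equals
$$\alpha_{t+1}\nn W_2^2-2\langle Y+(M^t)_{\bar\Omega},W\rangle .$$
Over $\rank(W)\leq k$ this is minimized by $H_k(Y+(M^t)_{\bar\Omega})/\alpha_{t+1}=W^{t+1}$.

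Comparison with $W^t$ gives $F_{\alpha_t}(W^{t+1})\leq F_{\alpha_t}(W^t)$. Divide by $\alpha_t$. Since $(1-\alpha_t)/\alpha_t$ is non-increasing, $F_0(W^{t+1})\geq0$ and $F_0(W^1)=0$, we obtain (ii).

The matrix $M^{t+1}$ is obtained from $Y+(M^t)_{\bar\Omega}$ by multiplying on the right by an orthogonal projector. The two summands have disjoint supports, so
$$\nn{e_i^TM^{t+1}}_2^2\leq\nn{e_i^TY}_2^2+\nn{e_i^TM^t}_2^2 .$$
The same holds for columns, which proves (iii).\qed

\section{Proof of Lemma \ref{uniform}}
We use Warren's theorem \cite{Warren}: $n\geq D$ real polynomials of degree at most two in $D$ variables take at most $(8en/D)^D$ sign vectors in $\{-1,1\}^n$. Applying it to the observed entries would cost a logarithm. We apply it to a small number of sparse random combinations of them.

\begin{lemma}\label{cover}
Let $J$ be a finite set and let $\mathcal V\subset\R^J$ be the image of $\R^D$ under a polynomial map of degree at most two. For $u\geq1$ and $0<\epsilon\leq1$, every $\epsilon\sqrt u$-separated subset of
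$$\big\{[x]_1:\ x\in\mathcal V,\ \nn{[x]_1}_2^2\leq u\big\}$$
has at most $(2/\epsilon)^{CD}$ elements.
\end{lemma}

\begin{proof}
Put $\delta=\epsilon^2/1000$. Let $g\in\R^J$ have independent coordinates, equal to $1$ and to $-1$ with probability $\delta/(2u)$ each, and to zero otherwise. Let $\theta$ be independent of $g$ and uniform on $[-7/\epsilon,7/\epsilon]$. Take $x,x'\in\mathcal V$ representing two points of the separated set. We show that $\theta$ lies between $\langle g,x\rangle$ and $\langle g,x'\rangle$ with probability at least $q=c\epsilon^C$.

Let $B=\{e:|x_e|\vee|x'_e|>1\}$, so that $|B|\leq2u$. Let $h,h'$ be the contributions of $J\setminus B$ to $\langle g,x\rangle$ and $\langle g,x'\rangle$. They are centered, have variance at most $\delta$, and are independent of $g_B$.

\textbf{Case 1}: $B$ contributes at least $\epsilon^2u/2$ to $\nn{[x]_1-[x']_1}_2^2$. Then $|[x_e]_1-[x'_e]_1|\geq\epsilon/3$ for at least $\epsilon^2u/16$ indices $e\in B$. With probability at least $\epsilon^2\delta/32$, the vector $g_B$ has exactly one nonzero coordinate and this is one of these indices. Independently, $|h|\vee|h'|\leq\epsilon/12$ with probability at least $1/2$. On both events, the interval between the two scalar products meets $[-1,1]$ in length at least $\epsilon/6$.

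\textbf{Case 2}: $J\setminus B$ contributes at least $\epsilon^2u/2$. Then $v=\bE(h-h')^2$ lies in $[\delta\epsilon^2/2,4\delta]$, and $\bE(h-h')^4\leq3v^2+4v\leq5v$. The Paley--Zygmund inequality gives $|h-h'|\geq\sqrt v/2$ with probability at least $v/9$. Also, $|h|>6/\epsilon$ has probability at most $v/18$, and $g_B=0$ has probability at least $1/2$. So, with probability at least $v/36$, the interval meets $[-7/\epsilon,7/\epsilon]$ in length at least $\sqrt v/2$.

The claim follows in both cases. Suppose that the separated set has $N$ elements, and draw $n=D+\lceil2q^{-1}\log N\rceil$ independent pairs $(g,\theta)$. With positive probability the $N$ points give distinct vectors of nonzero signs of $\langle g,x\rangle-\theta$. By Warren's theorem, $L=D^{-1}\log N$ satisfies $L\leq\log(16e(1+L/q))$. Hence $L\leq C\log(2/q)$.
\end{proof}

Fix $k$ and put $D=(k+1)d$. The cone $\mathcal V=\{A-zM_0:\rank(A)\leq k,\ z\in\R\}$ and all its coordinate projections are quadratic images of $\R^D$.

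1. Condition on $\Omega$. By Lemma \ref{cover} with $u=1$, the set of unit vectors of the form $x_\Omega$, $x\in\mathcal V$, has metric entropy at most $CD\log(2/\epsilon)$ at scale $\epsilon\leq1$. Dudley's entropy bound \cite[Theorem 8.1.6]{Vershynin} gives, with probability at least $1-e^{-D}$,
$$|\langle\Sigma,x\rangle|\leq C\sigma\sqrt D\,\nn{x_\Omega}_2\qquad\text{for all }x\in\mathcal V .$$
This implies \eqref{u1}.

2. Write $\phi(z)=z^2\wedge1$ and $u=C_2D$, where $C_2$ is a large constant. Let $\mathcal B$ be the event that some $x\in\mathcal V$ satisfies
$$p\sum_e\phi(x_e)=u,\qquad\sum_{e\in\Omega}\phi(x_e)\leq u/4 .$$
Let $\Omega'$ be an independent copy of $\Omega$. For such an $x$, Chebyshev's inequality shows that $\sum_{\Omega'}\phi(x_e)\in[3u/4,5u/4]$ with probability at least $1/2$. In that case, with $J=\Omega\triangle\Omega'$ and $\varepsilon_e=\eta'_e-\eta_e$,
$$\sum_J\phi(x_e)\leq2u,\qquad\sum_J\varepsilon_e\phi(x_e)\geq u/2 .$$
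Given $J$, the $\varepsilon_e$ with $e\in J$ are independent Rademacher variables. By Lemma \ref{cover}, the vectors $[x_J]_1$ of squared norm at most $2u$ have a $\sqrt{2u}/16$-net of size $e^{CD}$, consisting of such vectors. By the Cauchy--Schwarz inequality, passing to the nearest point of the net changes $\sum_J\varepsilon_e\phi(x_e)$ by at most $u/4$. Hoeffding's inequality now gives
$$\mathbb P(\mathcal B)\leq2e^{CD-u/64}\leq e^{-D}.$$

Suppose that $\mathcal B$ does not occur and that $x\in\mathcal V$ has $p\sum\phi(x_e)\geq u$. Choose $z\in(0,1]$ with $p\sum\phi(zx_e)=u$. Then
$$z^2\nn{x_\Omega}_2^2\geq\sum_\Omega\phi(zx_e)>\frac p4\sum_e\phi(zx_e)\geq\frac{z^2p}4\sum_e\phi(x_e).$$
Thus $p\sum\phi(x_e)\leq4\nn{x_\Omega}_2^2+u$ for all $x\in\mathcal V$. Take $x=(A-M_0)/(2a)$. Since $|[A_{ij}]_a-m_{ij}|\leq|A_{ij}-m_{ij}|\wedge2a$, we obtain \eqref{u2}. A union bound over $k$ completes the proof.\qed

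\section{Proof of Lemma \ref{insample}}
We replace the hard threshold by a steep continuous function and measure the influence of each observation on its own fitted value. In Steps 1 and 2 we work on the event $\mathcal G$ of Lemma \ref{stochastic}.

1. Let $k_*$ be the number of singular values of $pM_0$ which are at least $\lambda$. It minimizes $p\nn{M_0-H_k(M_0)}_2^2+k\lambda^2/p$ over $k\geq0$, so
\begin{equation}\label{f1}
p\nn{M_0-H_{k_*}(M_0)}_2^2+(k_*+1)\lambda^2/p\leq CR_* .
\end{equation}
By Weyl's inequality, at most $k_*$ singular values of $Y$ are at least $4\lambda$.

Let $N=\lceil1/p\rceil$ and $\theta_q=8\lambda(1+q/N)$. For $1\leq q\leq N$, let $g_q$ be the continuous odd function which vanishes on $[0,\theta_{q-1}]$, equals the identity on $[\theta_q,\infty)$ and is affine in between. Its Lipschitz constant is at most $4/p$. We write $g_q(Y)$ for the result of applying it to the singular values of $Y$, and put $\Delta^q=g_q(Y)/p-M_0$.

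The matrix $g_q(Y)-pH_{k_*}(M_0)$ has rank at most $2k_*$ and operator norm at most $C\lambda$. By \eqref{f1},
\begin{equation}\label{f2}
p\nn{\Delta^q}_2^2\leq CR_* .
\end{equation}
Let $k_q\leq k_*$ be the number of singular values of $Y$ which are at least $\theta_q$. The intervals $(\theta_{q-1},\theta_q)$ are disjoint, so
\begin{equation}\label{f3}
\frac1N\sum_{q=1}^N\frac{\nn{g_q(Y)-H_{k_q}(Y)}_2^2}{p^2}\leq\frac{(16\lambda)^2k_*}{Np^2}\leq CR_* .
\end{equation}

2. Fix $q$ and $(i,j)$. Write $g=g_q$ and $j'=m_1+j$. Let $Y'$ be $Y$ with the entry $(i,j)$ replaced by zero. Put $P=\Phi\Phi^T$ and $\chi_{ij}=P_{ii}+P_{j'j'}$. By \eqref{s2}, $\chi_{ij}\leq Cp$. We claim that
\begin{equation}\label{f4}
|g(Y)_{ij}-g(Y')_{ij}|\leq C|Y_{ij}|\,\chi_{ij}.
\end{equation}
Let $(\mu_l,w_l)$ and $(\mu'_n,w'_n)$ be orthonormal eigensystems of $\tilde Y$ and $\tilde Y'$. Put $h_l=w_l(i)^2+w_l(j')^2$, and define $h'_n$ in the same way. Each of these two families sums to $2$. Call an eigenvalue large if its modulus is at least $7\lambda$. Let $T$ and $T'$ be the sums of $h_l$ and of $h'_n$ over the large eigenvalues. Clearly $T\leq\chi_{ij}$.

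We have $(\tilde Y-\mu'_nI)w'_n=(\tilde Y-\tilde Y')w'_n$ and $|Y_{ij}|\leq\lambda$. If $\mu'_n$ is large, it follows that $\nn{(I-P)w'_n}_2^2\leq h'_n/9$. Splitting each $w'_n$ into $Pw'_n$ and $(I-P)w'_n$ gives $\sqrt{T'}\leq\sqrt{\chi_{ij}}+\sqrt{T'}/3$. Thus $T'\leq3\chi_{ij}$.

Now use the identity
$$g(\tilde Y)-g(\tilde Y')=\sum_{\mu_l\neq\mu'_n}\frac{g(\mu_l)-g(\mu'_n)}{\mu_l-\mu'_n}\;w_lw_l^T(\tilde Y-\tilde Y')w'_n(w'_n)^T .$$
The $(i,j')$ entry of the matrix multiplying each divided difference is at most $|Y_{ij}|h_lh'_n$ in modulus. The divided difference vanishes if neither eigenvalue is large. It is at most $8$ in modulus if exactly one is large, because $g$ vanishes on $[-8\lambda,8\lambda]$ and $|g(x)|\leq|x|$. It is at most $4/p$ if both are large. The left side of \eqref{f4} is therefore at most
$$|Y_{ij}|\big(16(T+T')+4TT'/p\big),$$
which proves the claim.

Since $\nn Y_{rc}\leq\lambda$ and ${\rm tr}\,P\leq2k_*$,
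\begin{equation}\label{f5}
\frac1{p^2}\sum_{i,j}Y_{ij}^2\chi_{ij}^2\leq\frac Cp\sum_{i,j}Y_{ij}^2\chi_{ij}\leq\frac{C\lambda^2k_*}p\leq CR_* .
\end{equation}

3. We always have $\nn{\Delta^q}_2\leq\nn Y_2/p+\nn{M_0}_2$, so $(\bE\nn{\Delta^q}_2^4)^{1/2}\leq Cb^2d^4$. Since $\mathbb P(\mathcal G^c)\leq d^{-10}$, \eqref{f2} gives $p\,\bE\nn{\Delta^q}_2^2\leq CR_*$.

Let $Z_{ij}=g_q(Y')_{ij}/p-m_{ij}$, with $Y'$ as in Step 2. This variable is independent of $\eta_{ij}$ and equals $\Delta^q_{ij}$ when $\eta_{ij}=0$. For $p\leq1/2$ we get
$$\bE\sum_{i,j}\eta_{ij}Z_{ij}^2=\frac p{1-p}\,\bE\nn{\Delta^q_{\bar\Omega}}_2^2\leq CR_* .$$
By \eqref{f4} and \eqref{f5}, it follows that $\bE\big(\mathbf 1_{\mathcal G}\nn{\Delta^q_\Omega}_2^2\big)\leq CR_*$. For $p>1/2$ the same bound is immediate from \eqref{f2}.

On $\mathcal G$, bound the minimum in the lemma by the average over $k_1,\dots,k_N$, and use \eqref{f1} and \eqref{f3}. On $\mathcal G^c$, take $k=0$.\qed

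\section{Proof of Lemma \ref{stochastic}}
We use two known inequalities.

\begin{proposition}[{\cite[Theorem 4]{Adamczak}}]\label{adam}
Let $Z_j$ be finitely many independent centered random vectors in a separable Banach space. Put $v=\sup_{\nn f\leq1}\sum_j\bE f(Z_j)^2$, where $f$ runs over linear functionals, and let $w$ be the $\psi_1$ Orlicz norm of $\max_j\nn{Z_j}$. With probability at least $1-4e^{-x}$,
$$\Big\Vert\sum_jZ_j\Big\Vert\leq2\,\bE\Big\Vert\sum_jZ_j\Big\Vert+C(\sqrt{vx}+wx).$$
\end{proposition}

\begin{proposition}[{\cite[Theorem 3.1]{BvH}}]\label{bvh}
If $A\in\R^{m_1\times m_2}$ is fixed and $g_{ij}$ are independent standard Gaussian variables, then
$$\bE\nn{(g_{ij}A_{ij})}\leq C\big(\nn A_{rc}+\nn A_\infty\sqrt{\log d}\big).$$
\end{proposition}

1. The entries of $E$ are independent and centered, with variances at most $p(m_{ij}^2+\sigma^2)$. The $\psi_1$ norm of $\nn E_\infty$ is at most $C\beta$. Let $Z$ be a fixed matrix with $d$ square summable rows. Proposition \ref{adam} shows that, for each $i$, with probability at least $1-d^{-13}$,
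\begin{equation}\label{g1}
\begin{split}
\nn{e_i^T\tilde EZ}_2&\leq C(\sqrt p\,\rho+\beta\log d)\nn Z_{2,\infty}+C\beta\sqrt{p\log d}\,\nn Z\\
&\leq\frac\lambda7\big(\nn Z_{2,\infty}+\sqrt p\,\nn Z\big).
\end{split}
\end{equation}
The same proposition with $Z=I$, after integration of the tail, gives $\bE\nn E_{rc}\leq C(\sqrt p\,\rho+\beta\log d)$. By Gaussian symmetrization and Proposition \ref{bvh}, applied conditionally on $E$, this bound also holds for $\bE\nn E$. A further use of Proposition \ref{adam} gives $\nn E\leq\lambda/2$ with probability at least $1-d^{-13}$. In that case $\nn Y_{rc}\leq\nn E+p\rho\leq\lambda$. The bounds on $\Sigma$ follow from the same argument with $M_0=0$, $a=0$ and $\rho=\sigma\sqrt d$. This proves \eqref{s1}.

2. Write $p\tilde M_0=BS$, where $S=(p^2\tilde M_0^2+\lambda^2I)^{1/2}$. Then $\nn B\leq1$ and $\nn B_{2,\infty}\leq p\rho/\lambda\leq\sqrt p$. When $\nn E\leq\lambda$, the block matrix
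$$Z=\Big(B,\ \frac{\tilde EB}{2\lambda},\ \frac{\tilde E^2B}{(2\lambda)^2},\ \dots\Big)$$
has norm at most $2$ and satisfies $Z=(B,\tilde EZ/(2\lambda))$.

Let $\tilde E^{(i)}$ be $\tilde E$ with row $i$ and column $i$ set to zero. Define $Z^{(i)}$ from $\tilde E^{(i)}$ in the same way if $\nn{\tilde E^{(i)}}\leq\lambda$, and put $Z^{(i)}=0$ otherwise. This matrix is independent of row $i$ of $\tilde E$. With probability at least $1-d^{-10}$, both \eqref{s1} and the bound \eqref{g1} for every pair $(i,Z^{(i)})$ hold. We work on this event.

Put $z=\max_i\nn{e_i^T\tilde EZ^{(i)}}_2/\lambda$. Row $i$ of $Z^{(i)}$ is $(e_i^TB,0,\dots)$, and $\tilde E-\tilde E^{(i)}=e_ie_i^T\tilde E+\tilde Ee_ie_i^T$. Subtracting the recursions for $Z$ and $Z^{(i)}$ gives
$$\nn{Z-Z^{(i)}}\leq\tfrac12\nn{Z-Z^{(i)}}+\tfrac12(z+\sqrt p).$$
Hence $\nn{Z-Z^{(i)}}\leq z+\sqrt p$. It follows that $\nn Z_{2,\infty}\leq z+2\sqrt p$, and then that $\nn{Z^{(i)}}_{2,\infty}\leq2z+3\sqrt p$. Now \eqref{g1} gives $7z\leq2z+5\sqrt p$. We conclude that $\nn Z_{2,\infty}\leq3\sqrt p$, and so
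\begin{equation}\label{g2}
\nn{\tilde E^jB}_{2,\infty}\leq3\sqrt p\,(2\lambda)^j\qquad\text{for all }j\geq0 .
\end{equation}

3. Let $\tilde Y\Phi=\Phi D$ with $D$ diagonal, so that $\nn{D^{-1}}\leq1/(4\lambda)$. Iterating the identity $\Phi=(p\tilde M_0+\tilde E)\Phi D^{-1}$ gives
$$\Phi=\sum_{j\geq0}\tilde E^jB\,(S\Phi D^{-1})\,D^{-j}.$$
Moreover,
$$\nn{S\Phi D^{-1}}\leq\nn{(\tilde Y-\tilde E)\Phi D^{-1}}+\lambda\nn{D^{-1}}\leq3/2 .$$
By \eqref{g2}, $\nn\Phi_{2,\infty}\leq\frac92\sqrt p\sum_j2^{-j}=9\sqrt p$. Multiplying the series by $\tilde E$ multiplies this bound by $2\lambda$, which proves \eqref{s2}.\qed

\begin{thebibliography}{99}
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{Adamczak} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.
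\bibitem{BvH} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BSW} F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 2011.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem{CR} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{Chatterjee} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 2015.
\bibitem{CG} Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. \emph{COLT}, 2018.
\bibitem{DC} L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. \emph{IEEE Trans. Inform. Theory} 66, 2020.
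\bibitem{Dudley} R. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{EBW} J. Eldridge, M. Belkin and Y. Wang. Unperturbed: spectral analysis beyond Davis--Kahan. \emph{ALT}, 2018.
\bibitem{GG} N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{JMD} P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. \emph{NIPS}, 2010.
\bibitem{JN} P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015.
\bibitem{JMS} S. Jin, K. Miao and L. Su. On factor models with random missing: EM estimation, inference, and cross validation. \emph{J. Econometrics} 222, 2021.
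\bibitem{JH} J. Josse and F. Husson. missMDA: a package for handling missing values in multivariate data analysis. \emph{J. Stat. Softw.} 70, 2016.
\bibitem{KMO} R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{Kiers} H. Kiers. Weighted least squares fitting using ordinary least squares algorithms. \emph{Psychometrika} 62, 1997.
\bibitem{Klopp11} O. Klopp. Rank penalized estimators for high-dimensional matrices. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{Klopp} O. Klopp. Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{KLT} V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2011.
\bibitem{MHT} R. Mazumder, T. Hastie and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. \emph{J. Mach. Learn. Res.} 11, 2010.
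\bibitem{SAJ} N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}, 2004.
\bibitem{SJ} N. Srebro and T. Jaakkola. Weighted low-rank approximations. \emph{ICML}, 2003.
\bibitem{SW} J. Stock and M. Watson. Macroeconomic forecasting using diffusion indexes. \emph{J. Bus. Econom. Statist.} 20, 2002.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Troy} O. Troyanskaya et al. Missing value estimation methods for DNA microarrays. \emph{Bioinformatics} 17, 2001.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Vu} T. Vu, E. Chunikhina and R. Raich. On asymptotic linear convergence rate of iterative hard thresholding for matrix completion. \emph{IEEE Trans. Signal Process.} 70, 2022.
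\bibitem{Warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}
\end{document}
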